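# A Nearly Cubic Algorithm for M-Convex Submodular Flow with Real Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic combinatorial algorithm that solves the integer M-convex submodular flow problem in $O(F\cdot n^3(\log n)^9\log(nL))$ time. Here $n$ is the number of vertices of a graph without parallel arcs, $L$ bounds the capacities and the diameter of the effective domain, and $F$ is the time for one function evaluation. A point of the effective domain is assumed to be given, and arithmetic has unit cost. The costs are arbitrary real numbers and do not enter the bound. The algorithm of Iwata, Moriguchi and Murota takes $O(F\cdot n^6(\log L)^2\log(nK))$ time for integer costs bounded by $K$. Our algorithm recurses on the vertices whose excess lies in a short interval, and accounts for the other vertices only when the recursive call returns.

**Key words.** discrete convex analysis; M-convex function; submodular flow; combinatorial algorithm

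## 1 Introduction

The M-convex submodular flow problem, introduced by Murota [14], asks for an integer flow minimizing the sum of its arc costs and an M-convex function of its boundary. It contains the submodular flow problem [2] and valuated matroid intersection [13]. It is the algorithmic form of Fenchel-type duality in discrete convex analysis [15], and is used to compute equilibria with indivisible goods [16].

Let $n$ be the number of vertices, and let $L$ and $K$ bound the capacities and the costs. The cycle-canceling algorithm [14] and the successive shortest path algorithm [11] are pseudopolynomial. For integer costs, Iwata and Shigeno [8] obtained a polynomial algorithm by conjugate scaling. Iwata, Moriguchi and Murota [7], building on [3], reached $O(F\cdot n^6(\log L)^2\log(nK))$ time, where $F$ is the evaluation time. This is the best published bound that we know of for the general problem.

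Lee, Sidford and Wong [9] solve linear-cost submodular flow by a cutting plane method. That method could also be run on the dual of our problem, with M-convex minimization [19, 20] supplying subgradients. This suggests about $n^4$ evaluations, again with factors depending on $\log K$.

This paper proves the bound
$$O(F\cdot n^3(\log n)^9\log(nL))$$
for real costs and convex arc costs, given a point of the bounded effective domain and unit-cost arithmetic (Theorem 4.7). Up to logarithmic factors, this is the time that successive shortest paths take when the total excess is only $O(n)$. The parameter $K$ disappears, and only one factor $\log L$ remains. That factor is unavoidable; see Hochbaum [6] and the remark after Theorem 4.7. We have not optimized the power of $\log n$, and we do not claim that $n^3$ is optimal.

The starting point is an idea from the matrix scaling algorithm of Linial, Samorodnitsky and Wigderson [10], as sharpened by Dadush and Ramachandran [1]. One raises the potential of all vertices whose excess is above a threshold, and measures progress by the squared norm of the excess. About $n^3$ such steps halve the norm. In our setting, however, each step costs about $n^2$ evaluations.

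Our main contribution is a way to perform almost all of these steps on small subproblems. We freeze the vertices whose excess is far from the threshold and recurse on the others. When the frozen vertices are released, either little flow moves and the progress is kept, or much flow moves between vertices of very different excess, which is progress in itself. A different recursive batching of cut updates was used for electrical flows by Henzinger, Jin, Peng and Williamson [5].

Section 2 states the problem and the properties of M-convex functions that we need. Section 3 prepares three subroutines. Section 4 gives the algorithm and its analysis.

## 2 M-convex Submodular Flow Problem

### 2.1 M-convex Functions

Let $E$ be a finite set, whose elements we call *ports*. For $S\subseteq E$, let $\chi_S$ be its characteristic vector, and put $x(S)=\sum_{i\in S}x(i)$ and $\|x\|_S=\sum_{i\in S}|x(i)|$. We write $[x,y]$ for the smallest box containing $x$ and $y$.

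A function $\psi:\mathbf Z^E\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain $\operatorname{dom}\psi$ is *M-convex* if the following holds.

**(M-EXC)** For $x,y\in\operatorname{dom}\psi$ and $i$ with $x(i)>y(i)$, there is $j$ with $x(j)<y(j)$ and
$$\psi(x)+\psi(y)\ge\psi(x-\chi_i+\chi_j)+\psi(y+\chi_i-\chi_j).$$

All domains in this paper are bounded. Put $\Delta_x(i,j)=\psi(x-\chi_i+\chi_j)-\psi(x)$. We use the following standard facts [15].

- M-convexity is preserved by direct sums, restriction to a box, and addition of a separable convex function.
- The sets $\operatorname{dom}\psi$ and $\arg\min\psi$ are M-convex sets. That is, each has the form $\{x\in\mathbf Z^E\mid x(X)\le\rho(X)\ (X\subseteq E),\ x(E)=\rho(E)\}$ for an integer submodular function $\rho$.
- A point $x\in\operatorname{dom}\psi$ is a minimizer if and only if $\Delta_x\ge0$.
- The function $\psi$ is convex along each direction $\chi_j-\chi_i$, and $\Delta_x(i,j)+\Delta_x(j,k)\ge\Delta_x(i,k)$.

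If $x$ and $x'=x-\chi_i+\chi_j$ lie in $\operatorname{dom}\psi$ and $\{i,i'\}\cap\{j,j'\}=\emptyset$, then (M-EXC) for $x'-\chi_{i'}+\chi_{j'}$ and $x$ gives
$$\Delta_{x'}(i',j')\ge\min\{\Delta_x(i',j'),\ \Delta_x(i',j)+\Delta_x(i,j')-\Delta_x(i,j)\}.\tag{2.1}$$

We often minimize $\psi$ and a few separable convex functions lexicographically. This is M-convex minimization with symbolic multipliers, at a constant overhead.

**Lemma 2.1** ([4, Lemma 4.5]). *Let $B$ be an M-convex set, $x\in B$, and $i_1,j_1,\dots,i_k,j_k$ distinct ports. If $x-\chi_{i_t}+\chi_{j_t}\in B$ for all $t$ and $x-\chi_{i_t}+\chi_{j_{t'}}\notin B$ for all $t<t'$, then $x+\sum_t(\chi_{j_t}-\chi_{i_t})\in B$.* □

**Theorem 2.2** (Tamura [20], cf. [15]). *Let $\psi$ be M-convex on $s$ ports, $x\in\operatorname{dom}\psi$, and $\sigma\ge1$ an integer. Given $i$, let $j$ minimize $\psi(x+\sigma(\chi_j-\chi_i))$, where $j=i$ is allowed. Then some minimizer $y$ of $\psi$ satisfies $y(j)\ge x(j)+\sigma(1-\chi_i(j))-(s-1)(\sigma-1)$.* □

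The next lemma is a form of the substitutes property. Fix a pair $(P^+,P^-)$ of disjoint sets of ports. Call $q\in\mathbf R^E$ *aligned* if it attains its maximum at every port of $P^+$ and its minimum at every port of $P^-$. Write $y\preceq z$ if $y\le z$ on $P^+$ and $y\ge z$ on $P^-$. We identify $q$ with the linear function $\langle q,\cdot\rangle$.

**Lemma 2.3.** *Let $z$ minimize $\psi$, and let $q,q'$ be aligned. Then $\psi+q$ has a minimizer $y\preceq z$. If $z'\preceq z$ minimizes $\psi+q+q'$, we may require $z'\preceq y\preceq z$.*

*Proof.* The required inequalities define a box containing $z$, and $z'$ if it is given. Take a minimizer $y$ of $\psi+q$ nearest to this box in $\ell_1$-distance. Suppose $y(i)>z(i)$ for some $i\in P^+$. By (M-EXC) and the optimality of $z$, some $j$ with $y(j)<z(j)$ satisfies $\psi(y-\chi_i+\chi_j)\le\psi(y)$. Since $q(j)\le q(i)$, this point also minimizes $\psi+q$. It is nearer to the box, a contradiction.

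The case $i\in P^-$ is symmetric. For a violated bound given by $z'$, argue in the same way with $z'$, $\psi+q+q'$ and $-q'$. □

The *$S$-slice* of $x$ is the set of points of $\operatorname{dom}\psi$ that agree with $x$ outside $S$. We call $x$ *$S$-optimal* if it minimizes $\psi$ on its $S$-slice.

**Lemma 2.4.** *Let $x$ be $S$-optimal and $z\in\operatorname{dom}\psi$. The $S$-slice of $z$ contains an $S$-optimal point $y$ with $\|y-x\|_S\le\|z-x\|_{E\setminus S}$.*

*Proof.* We use induction on $\|z-x\|_{E\setminus S}$. Take $i\notin S$ with $x(i)>z(i)$; the opposite sign is symmetric. If $\Delta_x(i,j)$ is finite for some $j\in S$, choose $j\in S$ minimizing it. Otherwise (M-EXC) gives $j\notin S$ with $x(j)<z(j)$ and $\Delta_x(i,j)$ finite.

Put $x'=x-\chi_i+\chi_j$. This reduces the distance to $z$ outside $S$ and changes $x$ by at most one unit on $S$. It remains to check $\Delta_{x'}(i',j')\ge0$ for distinct $i',j'\in S$. For $i'=j$ this follows from the choice of $j$. Otherwise both terms on the right of (2.1) are nonnegative, the second being $+\infty$ if $j\notin S$. □

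### 2.2 M-convex Submodular Flow Problem

Let $(V,A)$ be a directed graph with $n\ge2$ vertices and no loops or parallel arcs. Each arc $a$ has integer bounds $b(a)\le c(a)$ and a real convex cost function $d_a$, for example a linear one. Let $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ be M-convex, and let $\partial\xi(v)$ be the net outflow of a flow $\xi$ at $v$.

**M-convex submodular flow problem MCSFP**
$$\text{Minimize }\ \sum_{a\in A}d_a(\xi(a))+f(\partial\xi)\quad\text{subject to }\ b\le\xi\le c,\ \ \partial\xi\in\operatorname{dom}f,\ \ \xi\in\mathbf Z^A.$$

Let $L\ge1$ bound all $|b(a)|$, all $|c(a)|$ and the $\ell_\infty$-diameter of $\operatorname{dom}f$. Let $F$ bound the time to evaluate $f$ or a $d_a$, including the time to pass the argument. A point of $\operatorname{dom}f$ is given. We may assume that its coordinates sum to zero, since otherwise the problem is infeasible.

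We combine $f$ and the arcs into one function. Give each vertex $v$ a port holding a value $y(v)$. Give each arc $a$ a port at its tail holding $-\xi(a)$ and a port at its head holding $\xi(a)$. On the set $E$ of all these ports, define
$$\varphi(x)=f(y)+\sum_{a\in A}d_a(\xi(a)),$$
with value $+\infty$ unless $x$ has this form and $b\le\xi\le c$. This is a direct sum of M-convex functions.

Let $E_U$ be the set of ports at vertices of $U$. The *excess* at $v$ is $e_x(v)=x(E_{\{v\}})=y(v)-\partial\xi(v)$, so $e_x(V)=0$. MCSFP asks to minimize $\varphi$ subject to $e_x=0$. For a *potential* $p\in\mathbf R^V$, put
$$\varphi_p(x)=\varphi(x)+\langle p,e_x\rangle.$$
A minimizer of $\varphi_p$ with zero excess is clearly optimal.

In slices, norms and the order $\preceq$, a vertex set $U$ stands for $E_U$. A *state* $(x,p)$ is *$U$-optimal* if $x$ minimizes $\varphi_p$ on its $U$-slice. Arcs with an end outside $U$ are constant on this slice. Hence the restriction of $\varphi$ consists of one summand on $|U|$ ports and at most $|U|^2$ summands on two ports.

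## 3 Basic Procedures

### 3.1 Shortest Path Augmentation

Procedure AUGMENT$(U,\theta)$ is one step of the successive shortest path algorithm [7, 11]. It takes a $U$-optimal state and an integer $\theta$, and starts with $W=\{v\in V\mid e_x(v)>\theta\}$.

Regard each pair of ports $i,j\in E_U$ as an arc between their vertices, with length $\Delta_x(i,j)\ge0$ computed for $\varphi_p$. Let $\pi$ be the least length of an arc from $W\cap U$ to $U\setminus W$. If $\pi=+\infty$, the procedure *fails at $W$*, and $x$ minimizes $e(W)$ on its slice. Otherwise set $p:=p+\pi\chi_W$, which keeps all lengths nonnegative. If the head of the chosen arc has excess $\theta$, add it to $W$ and repeat.

If the head has smaller excess, some path of length zero leads from a vertex of excess above $\theta$ to one of excess below $\theta$. Take such a path with the fewest arcs. Its inner vertices have excess $\theta$, and its ports are distinct by the triangle inequality. Perform all its exchanges. By Lemma 2.1, applied to the minimizers on the slice, the new state is $U$-optimal.

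One unit of excess has moved between the ends of the path, and each port has changed by at most one. With Dijkstra's method the time is $O(F|U|^2)$. Repeating AUGMENT$(V,0)$ gives the following.

**Lemma 3.1.** *From a $V$-optimal state $(x,p)$, at most $\|e_x\|_1/2$ augmentations solve MCSFP or prove it infeasible. If it is feasible, some optimal solution lies within $\ell_\infty$-distance $\|e_x\|_1/2$ of $x$.* □

### 3.2 Minimization on a Slice

The following routine maintains lower bounds on a minimizer, in the manner of Shioura [19] and Tamura [20].

**Lemma 3.2.** *Let $\psi$ be M-convex on $s\ge2$ ports, with a given point in its domain and domain diameter at most $R$. For $\delta\ge0$, a point of $\operatorname{dom}\psi$ within $\ell_1$-distance $\delta$ of a minimizer can be found in $O\bigl(Fs^2\log s\,\log(2+sR/(1+\delta))\bigr)$ time.*

*Proof.* Maintain $x\in\operatorname{dom}\psi$ and $\ell\le x$ such that some minimizer is at least $\ell$. Initially $\ell=x-R\chi_E$. Call $x(j)-\ell(j)$ the *slack* of $j$. Let $\rho$ be the submodular function of $\operatorname{dom}\psi$.

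For decreasing powers of two $\alpha\ge2$, we reduce the maximum slack from $2\alpha$ to $\alpha$. Put $\tau=\lceil\alpha/(4s^2)\rceil$, and call a port *rich* if its slack exceeds $\alpha$. To *fill* a port $j$ of slack at most $\alpha/2$, take each rich $i$ in turn. Move from $i$ to $j$ the largest multiple of $\tau$ that keeps $x$ in the domain and the slack of $j$ at most $\alpha/2$. By binary search, filling takes $O(s\log s)$ evaluations.

First fill all ports of slack at most $\alpha/2$. Then every port $j$ satisfies one of the following:

(a) its slack is at least $\alpha/2-(\tau-1)$;

(b) it lies in a set $X$ without rich ports such that $\rho(X)-x(X)\le s(\tau-1)$.

Indeed, if (a) fails after filling $j$, every move was limited by the domain. So each rich $i$ is avoided by a set $X_i\ni j$ with $\rho(X_i)-x(X_i)\le\tau-1$. Since $\rho-x$ is nonnegative and submodular, the intersection of these sets satisfies (b). Later fillings preserve (a) and (b): only rich ports lose units, they keep slack above $\alpha/2$, and no port becomes rich.

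While there is a rich port $i$, apply Theorem 2.2 with $\sigma=s(\tau-1)+1$ to $\psi$ restricted by $\ell$. The resulting $j$ cannot satisfy (b), so it satisfies (a). Set $\ell(j):=x(j)-s(s-1)(\tau-1)$ and fill $j$. The total slack drops by at least $\alpha/2-s^2(\tau-1)\ge\alpha/4$. Hence there are at most $8s$ such iterations.

Afterwards $x$ is within distance $2s\alpha$ of a minimizer, and we stop if this is at most $\delta$. If we have not stopped after $\alpha=2$, repeatedly apply Theorem 2.2 with $\sigma=1$ to a port $i$ of positive slack. Each time set $x:=x-\chi_i+\chi_j$ and $\ell(j):=x(j)$. After at most $2s$ steps we have $x=\ell$, which is a minimizer. □

We apply the lemma to each summand separately. Thus, whenever $R/(1+\delta)=n^{O(1)}$, a minimization on a $U$-slice takes $O(F|U|^2\log^2n)$ time.

### 3.3 Raising the Potential on a Cut

Procedure CUT$(U,W,k)$ takes a $U$-optimal state $(x,p)$, a set $W\subseteq V$ and a number $k\ge1$. Call $e_x(W)-e_y(W)$ the *amount* of a point $y$ of the slice. The procedure does one of the following.

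- It returns a $U$-optimal state $(y,p+\pi\chi_W)$ in the same slice, with $\pi\ge0$, amount in $[k,2k]$, and $y\preceq x$ for the pair $(W,V\setminus W)$.
- It *fails*, in which case no point of the slice has amount above $2k$.

This is close to the constrained minimization problem studied by Oki and Shioura [18]. Bisection on $\pi$ would depend on the costs, so we generate a short list of candidate values instead.

Let $\psi$ be M-convex on $s$ ports, partitioned into $S$ and $\bar S$, and put $\psi_\pi(y)=\psi(y)+\pi y(S)$. The value $y(S)$ at minimizers is nonincreasing in $\pi$, and is unique for all but finitely many $\pi$. A *bracket* consists of numbers $\pi^0<\pi^1$ and corresponding minimizers $y^0,y^1$ with $y^1\preceq y^0$ for the pair $(S,\bar S)$. Its *width* is $D=y^0(S)-y^1(S)$.

By Lemma 2.3, the box $[y^0,y^1]$ contains a minimizer for every intermediate $\pi$. By repeated exchange, every integer vector on $S$ between $y^1$ and $y^0$ extends to a point of $\operatorname{dom}\psi$.

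**Lemma 3.3.** *Fix a bracket and an integer $\sigma\ge1$. Let $z^*$ be $\bar S$-optimal with $|z^*(i)-(y^0(i)+y^1(i))/2|\le\sigma$ for $i\in S$. Let $z\in\operatorname{dom}\psi$ satisfy $\|z-z^*\|_1\le\sigma-1$. For ports $i,j$ on opposite sides, put*
$$g_\pi(i,j)=\psi_\pi(z+\sigma(\chi_j-\chi_i))-\psi_\pi(z+(\sigma-1)(\chi_j-\chi_i)),$$
*taken as $+\infty$ if the first term is infinite. Call $\pi$ a candidate if some $g_\pi(i,j)$ vanishes. Then on any interval in $(\pi^0,\pi^1)$ without candidates, minimizers $y$ can be chosen so that $y(S)$ varies by at most*
$$D/2+2\sigma s+s^2(\sigma-1).$$

*Proof.* The signs of $g_\pi$ are constant on the interval. Fix $\pi$ in it, and compute $\Delta$ for $\psi_\pi$.

We first show that $g_\pi(i,j)<0$ implies $\Delta_{z^*}(i,j)<0$. Otherwise the $\{i,j\}$-slice of $z^*$ has a minimizer with $j$-coordinate at most $z^*(j)$. By Lemma 2.4, the $\{i,j\}$-slice of $z$ has one with $j$-coordinate at most $z(j)+\sigma-1$. Convexity then gives $g_\pi(i,j)\ge0$.

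Let $X$ be the set of $i\in S$ with $g_\pi(i,j)<0$ for some $j\in\bar S$. For $i\in X$ we have $g_\pi(j',i)\ge0$ for all $j'\in\bar S$. Otherwise the triangle inequality would give $\Delta_{z^*}(j',j)<0$, contrary to $\bar S$-optimality.

Among the minimizers of $\psi_\pi$ in the smallest box containing $y^0,y^1,z$, choose $y$ nearest to $z$. It is the unique minimizer in $[z,y]$. Put $M=\|y-z\|_1/2$. Let $P,Q$ be sets on opposite sides, with $y<z$ on $P$, $y>z$ on $Q$, and $g_\pi\ge0$ on $P\times Q$. We claim that
$$\|y-z\|_{P\cup Q}\le M+|P||Q|(\sigma-1).\tag{3.1}$$

Let $z'$ minimize $\psi_\pi$ on the $(P\cup Q)$-slice of $z$ within $[z,y]$, and be nearest to $z$ subject to this. We bound $z'-z$ as in the proximity theorem of [12]. Fix $j\in Q$. Repeated use of (M-EXC) with $z'$ gives $z'(j)-z(j)$ strictly improving exchanges, starting at $z$, each from a port of $P$ to $j$.

Suppose some $i\in P$ is used $\sigma$ times. By (2.1) with $j'=j$, omitting the exchanges from other ports can only lower the cost of its $\sigma$-th use. The points involved lie in the domain by (M-EXC). So $g_\pi(i,j)<0$, a contradiction. Hence $t=z'(Q)-z(Q)\le|P||Q|(\sigma-1)$.

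Apply Lemma 2.4 within $[z,y]$ to $z'$ and $y$. Since $y$ is the unique minimizer there,
$$\|y-z\|_{P\cup Q}-2t\le2M-\|y-z\|_{P\cup Q}.$$
This proves (3.1).

Now take $P=\{i\in S\setminus X\mid y(i)<z(i)\}$ and $Q=\{j\in\bar S\mid y(j)>z(j)\}$. The total increase from $z$ to $y$ on $S$ is $M-\|y-z\|_Q$. Thus (3.1) gives
$$z(S)-y(S)\le\sum_{i\in X}(z(i)-y^1(i))^++s^2(\sigma-1)/4.$$
Taking $P=\{j\in\bar S\mid y(j)<z(j)\}$ and $Q=\{i\in X\mid y(i)>z(i)\}$ gives likewise
$$y(S)-z(S)\le\sum_{i\in S\setminus X}(y^0(i)-z(i))^++s^2(\sigma-1)/4.$$
Neither bound depends on $\pi$ within the interval. The term for $i$ is at most $(y^0(i)-y^1(i))/2+2\sigma$, so adding the bounds proves the lemma. □

For narrow brackets we adapt the nearest-neighbor chain method from clustering [17].

**Lemma 3.4.** *Given a bracket, we can find numbers $m_1,\dots,m_D$ in $O(FsD)$ time such that, for all but finitely many $\pi\in(\pi^0,\pi^1)$, the minimizers $y$ of $\psi_\pi$ satisfy $y^0(S)-y(S)=|\{t\mid m_t<\pi\}|$.*

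*Proof.* Restrict $\psi$ to $[y^0,y^1]$ and consider only pairs in $S\times\bar S$. Let $\mu_y(i)$ be the least value of $\Delta_y$ on a pair containing the port $i$. It is finite exactly when $y(i)\ne y^1(i)$. Call $(i,j)$ *mutual of value $m$* at $y$ if $\Delta_y(i,j)=\mu_y(i)=\mu_y(j)=m<\infty$. For such a pair and $y'=y-\chi_i+\chi_j$, we have:

(i) $\mu_{y'}\ge\mu_y$;

(ii) if $\Delta_y(i',j')<\Delta_y(i',j)+\Delta_y(i,j')-m$, then $\Delta_{y'}(i',j')=\Delta_y(i',j')$.

Statement (i) and the inequality "$\ge$" in (ii) follow from (2.1). The hypothesis of (ii) forces $i'\ne i$ and $j'\ne j$. Then (M-EXC) for $y'$ and $y-\chi_{i'}+\chi_{j'}$ at $i'$ gives "$\le$".

Exclude the finitely many $\pi$ for which minimizers on some box $[y,y^1]$ differ in their sum over $S$. Put $\nu(y)=y(S)-z(S)$, where $z$ minimizes $\psi_\pi$ on $[y,y^1]$. We claim that $\nu(y)=\nu(y')+1$ if $m<\pi$, and $\nu(y)=\nu(y')$ if $m>\pi$.

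Let $m<\pi$. Theorem 2.2 gives a minimizer $z$ with $z(j)>y(j)$. If $z(i)=y(i)$, apply (M-EXC) to $z$ and $y'$ at $i$. The partner $i'$ lies in $S$, and $\Delta_y(i',j)\ge m$ shows that $z-\chi_i+\chi_{i'}$ is also a minimizer. In either case some minimizer lies in $[y',y^1]$, as required.

Let $m>\pi$, and use induction on $y(S)-y^1(S)$. If no pair at $y$ has value below $\pi$, the same holds at $y'$ by (i), and $\nu(y)=\nu(y')=0$. Otherwise take a cheapest pair at $y$. By (i) and (ii), it is a cheapest pair of the same value at $y'$. Let $u,u'$ be obtained from $y,y'$ by this exchange. Then $(i,j)$ has value $m$ at $u$, and is mutual there by (i). So $\nu(y)=1+\nu(u)=1+\nu(u')=\nu(y')$.

It thus suffices to walk from $y^0$ to $y^1$ by mutual exchanges and record their values. Keep a stack of ports $i_1,\dots,i_r$ in which $i_{t+1}$ is a cheapest partner of $i_t$ and $\mu(i_1)>\dots>\mu(i_{r-1})$. If the stack is empty, push any port with $y(i)\ne y^1(i)$. Compute $\mu(i_r)$ with $O(s)$ evaluations. If $r=1$ or $\mu(i_r)<\mu(i_{r-1})$, push a cheapest partner of $i_r$. Otherwise the top two ports form a mutual pair; exchange along it and pop both.

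The ports remaining on the stack had $\mu>m$, so (i) and (ii) preserve the invariant. The stack never has more than $s+1$ entries. There are $D$ exchanges and $2D$ pushes in all. □

**Lemma 3.5.** *If $\operatorname{dom}\varphi$ has diameter $n^{O(1)}$, then CUT can be performed in $O(F|U|^2\log^4n)$ time.*

*Proof.* Let $\psi$ be $\varphi_p$ on the points $y\preceq x$ of the slice, and put $S=E_{W\cap U}$. By Lemma 2.3, minimizers of $\psi_\pi$ are $U$-optimal for every $\pi\ge0$. Let $H^-(\pi)$ and $H^+(\pi)$ be their least and greatest amounts. These are computed by lexicographic minimization, also for $\pi=\infty$, which stands for a sufficiently large number. Fail if $H^+(\infty)<\lceil k\rceil$. Otherwise we seek a finite $\pi$ with $H^-(\pi)\le\lceil k\rceil\le H^+(\pi)$.

If $\pi=0$ does not qualify, start with $(\pi^0,\pi^1)=(0,\infty)$. Lemma 2.3, applied just inside the two ends, lets us compute a bracket with amounts $H^+(\pi^0)$ and $H^-(\pi^1)$. Treat each summand separately. If it has $s$ ports and width at most $20s$, take the numbers of Lemma 3.4 as candidates. Otherwise compute $z=z^*$ by minimizing with the coordinates in $S$ fixed at the rounded midpoint, and take the candidates of Lemma 3.3 with $\sigma=1$.

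A binary search among the $O(|U|^2)$ candidates finds either the desired $\pi$ or a new bracket with no candidate inside. In the second case the width of each summand shrinks by a factor of at most $3/5$. So the search ends after $O(\log n)$ repetitions, each with $O(\log n)$ minimizations.

Finally, compute minimizers $y^+\preceq y^-$ of $\psi_\pi$ with amounts $H^+(\pi)$ and $H^-(\pi)$. Choose an integer vector on $S$ between them with amount $\lceil k\rceil$. It extends to a minimizer because $\arg\min\psi_\pi$ is an M-convex set. One more minimization finds this extension. □

## 4 A Recursive Balancing Algorithm

### 4.1 Algorithm Outline

We reduce $\Phi(x)=\frac12\|e_x\|_2^2$ by a recursive procedure BALANCE. Put $\kappa=100+\lceil\log_2n\rceil$.

A call has a *window* $[h,h+\kappa w)$, divided into $\kappa$ *cells* of length $w\ge400$. Its *core* consists of all cells but the first four and the last four. Put
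$$\beta=w/200,\qquad\eta=\beta/\kappa.$$

The procedure makes its decisions from estimates, marked by a tilde, with additive error at most $\varepsilon$. We assume that $\varepsilon\le\beta$ in every call, and that $\varepsilon=0$ if a call with $w<400\kappa$ occurs. Positive $\varepsilon$ is used only in Section 4.3, to save a factor $\log L$.

At the start of a call, in state $(x_0,p_0)$, define
$$U=\{v\mid h\le\tilde e(v)<h+\kappa w\},$$
$$V^+=\{v\mid\tilde e(v)\ge h+(\kappa-1)w\},\qquad V^-=\{v\mid\tilde e(v)<h+w\}.$$
The state is required to be $U$-optimal, and the call works on its $U$-slice. We record the movement on $V^+$ and $V^-$ by
$$r(x)=(e_{x_0}-e_x)(V^+)+(e_x-e_{x_0})(V^-).$$

The call returns a *trajectory*. This is a list of states $(x_t,p_t)$, $t=0,\dots,T$, with $p_t=p_{t-1}+\pi_t\chi_{W_t}$ and $\pi_t\ge0$. It may end *blocked* at a further set $W_{T+1}$. In AUGMENT, each potential change is one step of the trajectory. The final exchange is another step, with $\pi_t=0$ and the last set $W$.

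A call proceeds in *rounds*, each making one recursive call on a core cell. Primes denote the data of this child, so $w'=w/\kappa$ and $\beta'=\eta$. Let $x^\circ$ be the point at the start of the round. Within a round, $\preceq$ refers to the pair $(V'^+,V'^-)$.

The child's states are only $U'$-optimal. The *lift* $y_t$ of $(x'_t,p'_t)$ is the point obtained by minimizing
$$\bigl(\varphi_{p'_t}(y),\ \|y-x^\circ\|_{U\setminus U'},\ \|y-x'_t\|_{U'}\bigr)$$
lexicographically over the points $y\preceq x^\circ$ of the $U$-slice. Its *leak* is $\lambda_t=\|y_t-x^\circ\|_{U\setminus U'}$. Note that $y_0=x^\circ$. Lifts are computed only on demand.

```
Procedure: BALANCE(x, p, h, w)
Output: a trajectory starting at (x, p).

begin
  if U = ∅ then stop, blocked at V⁺;
  if w < 400κ then
    choose an integer θ in the core;
    repeat ⌈wβ/2⌉ times
      run AUGMENT(U, θ) and append its states;
      if it fails at W then stop, blocked at W;
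      if r(x) ≥ β then stop
  else
    repeat κ² times                                       [one round]
      choose a core cell [h′, h′+w) containing the fewest values ẽ(v);
      run BALANCE(x, p, h′, w/κ);
      if λ̃_T′ ≤ 45η then t := T′
      else find t with λ̃_t ≤ 45η < λ̃_(t+1) by binary search;
      append (y_1, p′_1), ..., (y_t, p′_t);  (x, p) := (y_t, p′_t);
      if (t < T′ or the child is blocked) and λ̃_t < 3η then
        run CUT(U, W′_(t+1), 10η);
        if it fails then stop, blocked at W′_(t+1)
        else append its result and make it the current state;
      if r̃(x) ≥ β + ε then stop
end
```

Figure 1: Procedure BALANCE

### 4.2 Analysis of the Recursion

The *defect* of $(W,\theta)$ at $x$ is
$$\sum_{v\in W}(\theta-e_x(v))^++\sum_{v\notin W}(e_x(v)-\theta)^+.$$
It measures how far $W$ is from being a threshold set.

**Lemma 4.1.** *Every trajectory has the following properties.*

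**(P1)** *Each state is $U$-optimal and lies in the $U$-slice of $x_0$. Also $x_t\preceq x_0$ for the pair $(V^+,V^-)$. Every set $W_t$, including a blocking set, satisfies $V^+\subseteq W_t\subseteq V\setminus V^-$.*

**(P2)** *We have $r(x_t)\le2\beta$. Outside $V^+$ we have $e_{x_t}\le h+(\kappa-1)w+\varepsilon$, and outside $V^-$ we have $e_{x_t}\ge h+w-\varepsilon$.*

**(P3)** *Every set $W_t$ has defect at most $\beta$ at $x_{t-1}$ for some $\theta$ in the core. For $t\le T$ we have $e_{x_t}(W_t)\ge e_{x_{t-1}}(W_t)-\beta$. If the call is blocked at $W$, then $e_y(W)\ge e_{x_T}(W)-\beta$ for every $y$ in the slice.*

**(P4)** *We have $\Phi(x_0)-\Phi(x_t)\ge w\,r(x_t)$. If the call is not blocked, then $\Phi(x_0)-\Phi(x_T)\ge\frac w2(r(x_T)+\beta)$.*

The proof is by induction on the recursion and follows three lemmas. It uses the shifted excess and its squared norm,
$$\hat e_x=e_x-w\chi_{V^+}+w\chi_{V^-},\qquad\Psi(x)=\tfrac12\|\hat e_x\|_2^2=\Phi(x)+w\,r(x)+\text{const}.$$

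Consider a round whose starting state satisfies (P1) and (P2). The vertices of $V^+$ and $V^-$ then have excess at least $3w-3\beta$ above and below the core, respectively. Hence $U'\subseteq U\setminus(V^+\cup V^-)$ and $V^\pm\subseteq V'^\pm$. In particular the child starts from a $U'$-optimal state, and changes $\Psi$ and $\Phi$ by equal amounts.

Split $U\setminus U'$ into $U^+$ and $U^-$, according to whether the estimated excess is above or below the child's window. Then
$$\hat e_{x^\circ}\ge h'+w-\varepsilon\ \text{ on }U^+,\qquad\hat e_{x^\circ}\le h'+\varepsilon\ \text{ on }U^-.\tag{4.1}$$
In Lemmas 4.2–4.4 we assume that the child satisfies (P1)–(P4).

**Lemma 4.2.** *Each $(y_t,p'_t)$ is $U$-optimal, and $\|y_t-x'_t\|_{U'}\le\lambda_t$. Let $(y,q)$ be a $U$-optimal state of the slice such that $y\preceq x^\circ$ and $q-p'_t$ is aligned. Then $\lambda_t\le\|y-x^\circ\|_{U\setminus U'}$. In particular, $\lambda_t$ is nondecreasing in $t$.*

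*Proof.* By (P1), all potential increments of the child are aligned. So Lemma 2.3 gives $U$-optimality. Apply Lemma 2.4 to $x'_t$ and $y_t$ among the points $\preceq x^\circ$. The resulting point ties with $y_t$ in the first two criteria, and its third criterion is at most $\lambda_t$. Finally, Lemma 2.3 gives a minimizer $z$ for $p'_t$ with $y\preceq z\preceq x^\circ$. On $U\setminus U'$, this point is at least as close to $x^\circ$ as $y$ is. □

Thus lifting changes the excess by at most $2\lambda_t$ in $\ell_1$-norm, and by at most $\lambda_t$ on any vertex set.

**Lemma 4.3.** *If $\lambda_t\le46\eta$, then $\Psi(x^\circ)-\Psi(y_t)\ge w'\lambda_t/4$. If also $t=T'$ and the child is not blocked, then $\Psi(x^\circ)-\Psi(y_t)\ge w'\eta/2$.*

*Proof.* Put $d=e_{y_t}-e_{x'_t}$, $M=\|d\|_1/2$ and $r'=r'(x'_t)$. We have $d\le0$ on $U^+$ and $d\ge0$ on $U^-$. The norm of $d$ is $\lambda_t$ on $U\setminus U'$ and at most $\lambda_t$ on $U'$. Hence $\lambda_t/2\le M\le\lambda_t$.

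Since $d(U)=0$, it follows that the positive part of $d$ on $U'$ sums to at most $-d(U^+)$, and the negative part to at most $d(U^-)$. So $d$ is a sum, without cancellation, of $M$ unit transfers of the types $U^+\to U'$, $U'\to U^-$ and $U^+\to U^-$.

Call a transfer *short* if it ends in $U'\cap V'^+$ or starts in $U'\cap V'^-$. Since $y_t\preceq x^\circ$, short transfers only undo movement counted by $r'$. So there are at most $r'$ of them.

Along a short transfer, $\hat e_{x'_t}$ drops by at least $-2\varepsilon$, by (4.1) and the child's (P1). Along any other transfer it drops by at least $w'-2\varepsilon$, by (4.1) and the child's (P2). Also $\frac12\|d\|_2^2\le M^2$, and $M+2\varepsilon\le48\eta\le w'/2$. Therefore
$$\Psi(x^\circ)-\Psi(y_t)\ge\bigl(\Phi(x^\circ)-\Phi(x'_t)\bigr)+w'(M-r')^+-w'M/2.$$
The first part of the child's (P4) makes the right side at least $w'M/2\ge w'\lambda_t/4$. The second part makes it at least $w'\eta/2$, because $(M-r')^+\ge(M-r')/2$. □

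**Lemma 4.4.** *If CUT is called and returns a point $y$, then $\|y-x^\circ\|_{U\setminus U'}\le44\eta$ and $\Psi(y_t)-\Psi(y)\ge w'\eta/2$.*

*Proof.* Write $W=W'_{t+1}$. Let $q=p'_t+\pi\chi_W$ be the returned potential and $k\in[10\eta,20\eta]$ the amount. We have $\lambda_t<4\eta$ and $y\preceq y_t\preceq x^\circ$. Put $m=\|y-y_t\|_{U\setminus U'}\le2k$. Then $\|y-x^\circ\|_{U\setminus U'}=\lambda_t+m\le44\eta$.

We show that $m\ge\eta$. By Lemma 2.4, the child's slice contains a point $z$ that is $U'$-optimal for $q$ and satisfies $e_z(W)\le e_y(W)+\lambda_t+m$. We claim that
$$e_z(W)\ge e_{x'_t}(W)-\eta.\tag{4.2}$$
If $t=T'$, the child is blocked at $W$ and this is its (P3). If $t<T'$, then $\lambda_{t+1}>44\eta$, so Lemma 4.2 forces $\pi<\pi'_{t+1}$. The points $z$ and $x'_{t+1}$ are optimal on the same slice for these two increments. Hence $e_z(W)\ge e_{x'_{t+1}}(W)$, and (4.2) again follows from (P3). Consequently
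$$k=e_{y_t}(W)-e_y(W)\le\eta+2\lambda_t+m\le9\eta+m,$$
and so $m\ge\eta$.

Take $\theta$ for $W$ from the child's (P3), and put $d=e_y-e_{y_t}$. Then $d\le0$ on $W$, $d\ge0$ elsewhere, and
$$\Psi(y_t)-\Psi(y)=-\sum_v(\hat e_{y_t}(v)-\theta)\,d(v)-\tfrac12\|d\|_2^2.$$
By (4.1), each vertex of $U\setminus U'$ contributes at least $(4w'-\varepsilon-\lambda_t)|d(v)|\ge795\eta\,|d(v)|$ to the first term. By the defect bound, each vertex of $U'$ contributes at least $-(\eta+\lambda_t)|d(v)|\ge-5\eta\,|d(v)|$. Thus
$$\Psi(y_t)-\Psi(y)\ge795\eta m-10\eta k-k^2\ge195\eta^2\ge w'\eta/2.\qquad\square$$

*Proof of Lemma 4.1.* The case $U=\emptyset$ is immediate.

Suppose $w<400\kappa$, so that $\varepsilon=0$. Each augmentation moves two excesses toward $\theta$ and increases $r$ by at most $2\le\beta$. So $r\le2\beta$, and the vertices of $V^\pm$ stay on their own sides of $\theta$, even for $\hat e$. They can occur only as ends of augmenting paths. All defects are zero. This gives (P1)–(P3), and each augmentation decreases $\Psi$ by at least one.

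Otherwise, we argue round by round. Property (P1) follows from Lemma 4.2, the specification of CUT, and $V^\pm\subseteq V'^\pm$.

By Lemmas 4.2 and 4.4, every appended point differs from $x^\circ$ by at most $46\eta$ on $U\setminus U'$. A round starts with $r<\beta+2\varepsilon$, so $r\le\beta+48\eta\le2\beta$ throughout it. Compared with $x^\circ$, excesses on $U^+$ can only be lower and those on $U^-$ only higher, by at most $46\eta$. Excesses on $U'$ stay within $47\eta$ of the child's window. This gives (P2).

For a step inherited from the child, lifting raises each of the two bounds in (P3) from $\eta$ to at most $93\eta\le\beta$. For CUT, the defect is at most $9\eta$. Its amount is at most $20\eta$, and on failure the same bound holds for the whole slice. This gives (P3).

By Lemmas 4.3 and 4.4, no appended point has larger $\Psi$ than $x^\circ$. Moreover, a round that does not end blocked decreases $\Psi$ by at least $w'\eta/2$. Indeed, in such a round either an unblocked trajectory is accepted in full, or $\lambda_t\ge2\eta$, or CUT succeeds.

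In both cases $\Psi(x_t)\le\Psi(x_0)$, which is the first part of (P4). If the call stops early without being blocked, then $r(x_T)\ge\beta$, and the second part follows from the first. If it completes all repetitions, then $\Psi$ has decreased by at least $\kappa^2w'\eta/2=w\beta/2$, which also gives the second part. □

A *top-level call* starts from a $V$-optimal state, with $h=\min\tilde e$ and $\kappa w=\max\tilde e-\min\tilde e+1$. Thus $U=V$.

**Lemma 4.5.** *If a top-level call is blocked, no point of $\operatorname{dom}\varphi$ has zero excess. Otherwise the call multiplies $\Phi$ by at most $1-1/(800n\kappa^2)$.*

*Proof.* Suppose the call is blocked at $W$, with threshold $\theta$. The set $V^+\subseteq W$ is nonempty, and its vertices have excess at least $\theta+3w-3\beta$. If $\theta\ge0$, the defect bound gives $e_{x_T}(W)\ge3w-4\beta>\beta$. If $\theta<0$, the same bound follows by using $V^-$ and $e(W)=-e(V\setminus W)$. By (P3), $e_y(W)>0$ for all $y\in\operatorname{dom}\varphi$.

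Otherwise (P4) gives a decrease of at least $w^2/400$, while $\Phi(x_0)\le2n\kappa^2w^2$. □

### 4.3 Scaling Phases

Put $N=\kappa n$, so that $|E|\le N^2$. The algorithm keeps a point $z\in\operatorname{dom}\varphi$ and a radius $R$ such that $\operatorname{dom}\varphi$ lies within $\ell_\infty$-distance $R$ of $z$. It repeatedly restricts $\varphi$ to a smaller box without changing the optimal value.

Initially $R=2L$. If $L$ is unknown, the distance in $\operatorname{dom}f$ from the given point is at most $n$ times the longest feasible step from it in a direction $\chi_v-\chi_u$. This yields a valid $R\le2nL$ with $O(n^2\log(2L))$ evaluations.

A phase first checks that $\|e_z\|_\infty\le2nR$. This is necessary for feasibility, since each vertex has at most $2n$ ports. It then makes top-level calls, starting from $p=0$ and a minimizer of $\varphi$. If a call is blocked, the algorithm reports infeasibility.

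**The final phase** takes place when $R<N^{14}$. All states are computed exactly, and $\varepsilon=0$. We make top-level calls while $w\ge400$. Afterwards $\|e_x\|_1=O(\kappa n)$, and Lemma 3.1 finishes the solution.

**A coarse phase** takes place when $R\ge N^{14}$. Put $\delta=\lfloor R/N^{12}\rfloor$ and $\varepsilon=N\delta$. Number the ports $1,\dots,|E|$, and during this phase replace $\varphi$ by
$$\varphi(x)+\zeta_1\|x\|_2^2+\zeta_2\sum_i i\,x(i),$$
with symbolic multipliers $1\gg\zeta_1\gg\zeta_2>0$. All potentials will lie in $\mathbf R+\mathbf Z\zeta_1$.

Then $\varphi_p$ has a unique minimizer on every slice. Otherwise two minimizers would differ by one exchange, and their values would have different coefficients of $\zeta_2$. So each state of a call is determined by its potential. We store the potentials exactly, but compute only approximations to the points, as described in Lemma 4.6. The analysis of Section 4.2 applies to the exact points.

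We make top-level calls while $\kappa w>R/N^2$. Then we replace $z$ by the approximation to the last point, and restrict the unperturbed $\varphi$ to radius $\lceil R/N\rceil$ around it. By Lemma 3.1 this keeps an optimal solution, because $\varepsilon+\frac n2(R/N^2+2\varepsilon)\le R/N$.

It remains to check the assumptions on $\varepsilon$. By the choice of cells, a call at depth $j$ satisfies
$$|U|\le n/(\kappa-8)^j.\tag{4.3}$$
If $U\ne\emptyset$, then $2^j\le n$ and $\kappa^j\le n^2$. Hence every call in a coarse phase has $w\ge R/N^4>400\kappa$ and $\beta\ge R/N^5>\varepsilon$, as required.

### 4.4 Time Complexity

**Lemma 4.6.** *In either kind of phase, a round takes $O(F|U|^2\log^4n)$ time apart from its recursive call, and all its estimates have error at most $\varepsilon$.*

*Proof.* For each round we store its starting state, the child's record, the index $t$, and the result of CUT. A call stores only the nonconstant ports of its slice, the potentials on $U$, and the sum of its increments $\pi_t$. By (P1), this sum determines the potentials outside $U$. By (4.3), trajectories have length $n^{O(1)}$, so a round inspects $O(\log n)$ lifts.

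*Final phase.* To recover a state, descend through the records and lift once at each level. The sets $U$ shrink geometrically, so Lemma 3.2 bounds the time by $O(F|U|^2\log^2n)$. Lemma 3.5 covers CUT.

*Coarse phase: estimates.* A call receives a point $\tilde x_0\in\operatorname{dom}\varphi$ approximating $x_0$. To approximate its state for a potential $p$, it minimizes $\varphi_p$ to accuracy $\delta$ on the $U$-slice of $\tilde x_0$. This takes $O(F|U|^2\log^2n)$ time.

By Lemma 2.4 and uniqueness, the $\ell_1$-error is at most $2\|\tilde x_0-x_0\|_{V\setminus U}+\delta$. At depth $j$ it is therefore at most $2^{j+1}\delta\le2n\delta\le\varepsilon/2$, however many rounds have passed. Excesses, leaks, amounts and $r$ are thus known within $\varepsilon$.

*Coarse phase: CUT.* By Lemma 2.3 and uniqueness, it suffices to find $\pi\ge0$ in $\mathbf R+\mathbf Z\zeta_1$ whose minimizer has amount in $[k,2k]$. Here $k\ge10R/N^5$ and $\varepsilon\le k/8$. Let $\tilde H(\pi)$ be the estimated amount. Fail if $\tilde H(\infty)\le7k/4$. Succeed as soon as a finite $\pi$ has $\tilde H(\pi)\in[5k/4,7k/4]$. Both outcomes meet the specification.

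Until then keep $\pi^0<\pi^1$ with $\tilde H(\pi^0)<5k/4$ and $\tilde H(\pi^1)>7k/4$, starting from $(0,\infty)$. Work on the slice of $\tilde x_0$, with $S=E_{W\cap U}$. The exact minimizers $y^0,y^1$ there form a bracket of width $D\ge k/4$.

Minimize lexicographically, to accuracy $\delta$, first the $\ell_1$-distance on $S$ to the rounded midpoint of the approximations of $y^0$ and $y^1$, and then $\varphi_p$. The true rounded midpoint is attainable on $S$, and $\delta\ge|E|$. So the result satisfies the hypothesis of Lemma 3.3 with $\sigma=4\delta$. Candidates arise only within a summand, so there are $O(|U|^2)$ of them.

Replace each candidate $\gamma_0+\gamma_1\zeta_1+\gamma_2\zeta_2$ by the three values $\gamma_0+(\gamma_1+l)\zeta_1$, $l\in\{-1,0,1\}$. Perform a binary search among those lying in the bracket. Unless it succeeds, we obtain a new bracket. Either this contains no candidate, or its ends differ by $\zeta_1$.

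In the latter case $y^0(i)-y^1(i)\le1$ for all $i\in S$. Otherwise an exchange at $i$ would lower the sum of the two perturbed function values by at least $2\zeta_1$, whereas optimality allows at most $\pi^1-\pi^0$. So the width is at most $|E|<k/4$, which is impossible.

Hence Lemma 3.3 applies, and the new width is at most
$$D/2+12\delta N^4\le D/2+k/40\le3D/5.$$
Initially $D/k=n^{O(1)}$. So there are $O(\log n)$ repetitions, each with $O(\log n)$ minimizations. □

A top-level call has at most $\kappa^{2j}$ descendants at depth $j$. Those with $U\ne\emptyset$ have $j\le\log_2n$. By (4.3), the sum of $|U|^2$ over depth $j$ is at most
$$n^2\left(1+\frac8{\kappa-8}\right)^{2j}=O(n^2).$$
Each call performs at most $\kappa^2$ rounds or $O(\kappa^2)$ augmentations. By Lemma 4.6, a top-level call takes $O(Fn^2\log^7n)$ time.

A phase starts with $\Phi\le N^{O(1)}R^2$, and continues only while $\Phi\ge R^2/N^{O(1)}$. By Lemma 4.5 it makes $O(n\kappa^2\log n)$ top-level calls, and so takes $O(Fn^3\log^{10}n)$ time. There are $O(1+\log L/\log n)$ phases. The concluding augmentations take $O(Fn^3\log n)$ time. This proves the main result.

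**Theorem 4.7.** *Consider MCSFP on a graph with $n$ vertices and no parallel arcs, with real convex arc costs and a real-valued M-convex function $f$ with bounded effective domain. Given a point of $\operatorname{dom}f$, the algorithm deterministically finds an optimal flow or detects infeasibility in*
$$O(F\cdot n^3(\log n)^9\log(nL))$$
*time, with arithmetic operations and comparisons at unit cost.* □

**Remark.** For each fixed $n\ge2$, no deterministic algorithm has a better order of dependence on $L$ (cf. [6]). With one arc, the problem includes the minimization of a convex function on $\{0,\dots,L\}$. An adversary keeps an interval of undecided points. It answers a query in this interval by deleting the shorter side, from the outer end up to the queried point, and gives the $t$-th deleted point the value $3^{-t}$. Every order of deletion from the two ends yields a convex function minimized at the last point. Hence $\Omega(\log L)$ evaluations are needed.
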